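# UNIVERSAL COMPRESSED SENSING WITH SIDE INFORMATION: A SQUARE-ROOT LAW FOR GAUSSIAN MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the recovery of a signal in $\mathbb R^n$ when the decoder is given a set of $k$ coordinates that contains all but $s$ of the nonzero entries. A single sensing matrix must serve every such set and every such signal.

For $n/k\to\infty$ and $2\le s\le k/\log^3 n$, we prove that weighted $\ell_1$ minimization with the best weights requires
$$k+\Theta\big(\sqrt{\rho ks}\big)=(1+o(1))k$$
Gaussian measurements, where $\rho=\log(n/k)/\log(k/s)$. No separable convex penalty improves the order of the second term. Our weights are computed from the matrix as well as from the side information. In the same range, penalties that treat all unlisted coordinates alike need order $(1+\rho)k$ measurements, whatever the matrix.

Weights attaining the optimal order are found in expected polynomial time when $s\le k^{1/3-\delta}$ and $\log n=k^{o(1)}$. Passing the exponent $1/3$ would solve a sparse PCA problem conjectured to be hard.

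***Index Terms*—** Compressed sensing, side information, uniform recovery, weighted $\ell_1$ minimization, lower bounds.

## 1. INTRODUCTION

Compressed sensing (CS) reconstructs a $k$-sparse vector $x^\star\in\mathbb R^n$ from $y=Ax^\star\in\mathbb R^m$ by convex optimization, with $m$ of order $k\log(n/k)$. If the support is known, $k$ measurements suffice. The purpose of side information is to close this gap.

Suppose that a reference signal $w$, such as the previous frame of a video, provides a set $T$ of $k$ indices that misses at most $s$ nonzero entries of $x^\star$. The usual decoder is
$$\min_{x\in\mathbb R^n}\ \|x\|_\omega:=\sum_{j}\omega_j|x_j|\quad\text{s.t. }Ax=y. \tag{1}$$
Ravazzi and Magli [1] derive the weights from a Laplace mixture model (2LMM-CS), and their analysis suggests that about $|T|$ measurements can be enough. Mod-CS [2] uses weight zero on $T$ and one elsewhere. Two-level weights are studied in [3], and $\ell_1$-$\ell_1$ and $\ell_1$-$\ell_2$ penalties in [4].

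The known guarantees are of two kinds. Those that save the logarithmic factor, with $m$ of order $k+s\log n$, fix the side information before the matrix is drawn [1, 5, 6]. Those that cover all support estimates at once use restricted isometries [2, 3], which require order $k\log(n/k)$ rows. Applications call for the second kind. A sensor is built once, and in recursive reconstruction $T$ is computed from earlier measurements taken with the same matrix.

In this paper, we determine the cost of covering all support estimates. The sharp statements concern the regime
$$\frac nk\to\infty,\qquad 2\le s\le \frac{k}{\log^3n},\qquad\text{with}\quad \rho:=\frac{\log(n/k)}{\log(k/s)}. \tag{2}$$

- A Gaussian matrix with $k+C\sqrt{\rho ks}=(1+o(1))k$ rows serves all $T$ and all signals, if the weights are adapted to the matrix (Theorem 1, Corollary 1).
- With $k+\frac1{10}\sqrt{\rho ks}$ Gaussian rows, some $T$ defeats every separable convex penalty (Theorem 2).
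- For the penalties of [1]–[4], with $w$ supported on $T$, every matrix needs at least $(\frac12-o(1))\rho k$ rows (Theorem 3). The gain from adaptation is therefore unbounded as $\rho$ grows.

The idea is to count the damage that a choice of $T$ can do. Eliminating $T$ leaves $d=m-k$ equations. Creating or deepening a sparse near-dependency in them has probability $\mathrm e^{-\Omega(d)}$, so one of the $\binom nk$ sets can do this only $O(k\log(n/k)/d)$ times. Each occurrence is repaired by lowering a few weights.

Our procedure is closest to the rescaling algorithm of Kelner, Koehler, Meka and Rohatgi [7], which also finds near-dependencies and lowers weights. Their analysis assumes that a good rescaling of a fixed covariance exists, whereas we must prove existence for exponentially many dependent matrices. A small set of unpenalized coordinates is also used in [8], for random supports. Our stopping test in its polynomial-time form is the verifiable condition of [9]. We also use Maurey's sampling argument [10], the packing method of [11], and the second moment method for spiked models [12].

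## 2. UNIVERSAL RECOVERY AND WEIGHT SELECTION

### 2.1. Modeling the side information

Throughout, $m=k+d<n$, logarithms are natural, and $c,C$ are absolute constants. A Gaussian matrix has i.i.d. $N(0,1)$ entries. We write $A_j$ for a column and $P_F$ for the orthogonal projection onto $\mathrm{span}(A_j:j\in F)^\perp$. Running times count arithmetic operations and linear programs of polynomial size.

**Definition 1.** *A penalty is a function $\Phi(x)=\sum_j\phi_j(x_j)$ with each $\phi_j:\mathbb R\to\mathbb R$ convex. It is valid for $(A,T)$ if every $x^\star$ with at most $s$ nonzero entries outside $T$ is the unique minimizer of $\Phi$ on $\{x:Ax=Ax^\star\}$. The matrix $A$ is universal for a class of penalties if, for every $T$ with $|T|=k$, the class contains a penalty valid for $(A,T)$.*

The penalty may depend on $A$ and $T$ in any way. Put
$$\psi_j(z)=\phi_j(z)+\phi_j(-z)-2\phi_j(0).$$
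This function is even, convex and nonnegative, and $\psi_j(\gamma z)\le|\gamma|\psi_j(z)$ for $|\gamma|\le1$. The usual null space condition takes the following form.

**Lemma 1.** *If $\Phi$ is valid for $(A,T)$, then for every $h\in\mathrm{Ker}(A)\setminus\{0\}$ and every $\Delta\subset T^c$ with $|\Delta|\le s$,*
$$\sum_{j\in\Delta}\psi_j(h_j)<\sum_{j\notin T\cup\Delta}\psi_j(h_j). \tag{3}$$

*Proof.* Let $I=T\cup\Delta$. The vectors $\pm h_I$ and $\mp h_{I^c}$ are distinct and have equal measurements, so $\Phi(\pm h_I)<\Phi(\mp h_{I^c})$. Add the two inequalities, subtract $2\Phi(0)$, and drop the nonnegative terms indexed by $T$. ∎

In regime (2), any $d$ of order $\sqrt{\rho ks}$ eventually satisfies $d/s\ge(k/s)^{0.45}$. Since $\log n\le(k/s)^{1/3}$ and $\rho=o(\log n)$, such a $d$ obeys
$$\frac{d}{s\log n}\ge\Big(\frac ks\Big)^{1/10},\qquad d\log n=o(k). \tag{4}$$

We use four standard facts.

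- **(G1)** $\mathbb P(\chi_p^2>L^2p)\le \mathrm e^{-L^2p/4}$ for $L\ge4$, by Chernoff's bound.
- **(G2)** If $Z\in\mathbb R^p$ is Gaussian with covariance $\tau^2I$ and any mean, then $\mathbb P(\|Z\|_2\le x\tau\sqrt p)\le(\sqrt{\mathrm e}\,x)^p$. This is the maximal density times the volume of the ball.
- **(G3)** The least singular value of a $p\times q$ Gaussian matrix, $2\le p\le q$, satisfies $\mathbb P(\sigma_{\min}\le\sqrt q-\sqrt p-x)\le \mathrm e^{-x^2/2}$ [13] and $\mathbb P(\sigma_{\min}\le x)\le(\mathrm e\sqrt q\,x)^{q-p+1}$ [14, Prop. A.3].
- **(G4)** Let $c_1,\dots,c_d$ be the cosines of the principal angles between two independent uniform $d$-dimensional subspaces of $\mathbb R^{d+j}$, with $j\ge d$. Then $\prod_i(1-c_i^2)$ has Wilks' distribution, that of a product of independent $\mathrm{Beta}(\frac{j+1-i}2,\frac d2)$ variables, $1\le i\le d$ [15, Sec. 8.4].

### 2.2. Computing the weights from the matrix

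Fix an integer $1\le a\le s$, which controls the running time, and set
$$\mu=\mathrm e^{15},\qquad t=\Big\lfloor\frac d{\log 2n}\Big\rfloor,\qquad \varepsilon=\frac{\sqrt a}{\mu s},\qquad L=(\varepsilon^2t)^{1/4}. \tag{5}$$
We assume $L\ge4$, which implies $d\ge t\ge256\mu^2s$.

Given $(A,T)$, let $F_0=\{j:\|P_TA_j\|_2>L\sqrt d\}$. Start from $\lambda_j=1$ for all $j$ and repeat the following steps.

1. **Weights.** Put $F=T\cup F_0\cup\{j:\lambda_j>L\}$. Let $\omega_j=0$ on $F$ and $\omega_j=1/\lambda_j$ elsewhere.
2. **Test.** Search for $h\in\mathrm{Ker}(A)$ and a set $J$ of size $a$ with $\|h\|_\omega=1$ and $\|h_J\|_\omega>a/(3s)$. If there are none, stop and return $\omega$.
3. **Sampling.** Draw $t$ independent indices with probabilities $\omega_j|h_j|$. Let $b_j$ be the empirical frequency of $j$ times $\mathrm{sign}(h_j)$, and let $u_j=\lambda_jb_j$. Redraw until
$$\|b_J\|_1\ge\frac a{6s},\qquad \|P_FAu\|_2\le2\varepsilon\sqrt d. \tag{6}$$
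4. **Update.** Replace each $\lambda_j$ by $(\lambda_j^2+\mu^2s^2u_j^2)^{1/2}$.

Step 2 takes at most $(2n)^a$ linear programs, one for each $J$ and each sign pattern on $J$. The procedure does not use $y$.

Let $\eta(x)=\min_{|\Delta|\le s}\|x_{(T\cup\Delta)^c}\|_1$ be the distance of $x$ from the signal model.

**Lemma 2.**

*(i) Each draw in Step 3 satisfies (6) with probability at least $1/4$.*

*(ii) After $l$ updates, at most $\mu sl/\log L$ indices have $\lambda_j>L$.*

*(iii) The returned weights satisfy, for all $x\in\mathbb R^n$ and $h\in\mathrm{Ker}(A)$,*
$$\|x+h\|_\omega\ge\|x\|_\omega+\tfrac13\|h\|_\omega-2\eta(x). \tag{7}$$

*Proof.* (i) The variable $t\|b_J\|_1$ is binomial with mean above $ta/(3s)$. By Chebyshev's inequality, the first condition fails with probability at most $12s/(ta)\le1/2$.

The vector $P_FAu$ is an average of $t$ independent vectors with mean $P_FAh_{F^c}=0$. Each has norm at most $\max_{j\notin F}\lambda_j\|P_TA_j\|_2\le L^2\sqrt d$. Hence $\mathbb E\|P_FAu\|_2^2\le L^4d/t=\varepsilon^2d$, and the second condition fails with probability at most $1/4$.

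(ii) An update increases $\sum_j\log\lambda_j$ by $\frac12\sum_j\log(1+\mu^2s^2b_j^2)\le\mu s\|b\|_1=\mu s$.

(iii) At termination, the $a$ largest numbers $\omega_j|h_j|$ have average at most $\|h\|_\omega/(3s)$. The same then holds for the $s$ largest, so $\|h_\Delta\|_\omega\le\frac13\|h\|_\omega$ whenever $|\Delta|\le s$. The triangle inequality gives
$$\|x+h\|_\omega\ge\|x\|_\omega-2\|x_{\Delta^c}\|_\omega+\|h\|_\omega-2\|h_\Delta\|_\omega .$$
Choose $\Delta$ attaining $\eta(x)$, and recall that $\omega\le1$ and $\omega$ vanishes on $T$. ∎

## 3. COMPRESSED SENSING WITH PRIOR INFORMATION VIA ADAPTED WEIGHTS

The following result is non-asymptotic and does not assume (2). Put
$$H=k\log(\mathrm en/k),\qquad R=\lceil H/d\rceil,\qquad Q=\frac{ad}{s^2\log n}.$$

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $A\in\mathbb R^{(k+d)\times n}$ be Gaussian, and suppose that*
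$$Q\ge C_0,\qquad d^2\log Q\ge C_0\,sH. \tag{8}$$
*Then, with probability at least $1-2\mathrm e^{-d}$, for every $T$ of size $k$ the procedure makes fewer than $R$ updates, ends with $|F|\le k+d/2$, and returns weights valid for $(A,T)$.*

*Proof.* We have $L^4\ge Q/(4\mu^2)$. For large $C_0$ this gives $L\ge Q^{1/8}\ge4$. There are at most $\mathrm e^H\le\mathrm e^{dR}$ sets $T$.

*Step 1: few weights vanish.* Given $A_T$, the variables $\|P_TA_j\|_2^2$, $j\notin T$, are independent $\chi^2_d$. Take $f=\lceil16R/L^2\rceil$. By (G1) and $\log n\le d$,
$$\mathbb P(|F_0|\ge f)\le n^f\mathrm e^{-fdL^2/4}\le \mathrm e^{-fdL^2/8}\le\mathrm e^{-2dR}.$$
So, outside an event of probability $\mathrm e^{-d}$, every $T$ satisfies
$$|F_0|\le16R/L^2\le\min\{R,\ 2R/\log L\}. \tag{9}$$
By Lemma 2(ii), during the first $R$ updates we then have
$$|F|-k\le\frac{2\mu sR}{\log L}\le\frac{16\mu sH}{d\log Q}+2\mu s\le\frac d2. \tag{10}$$

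*Step 2: a run has a short description.* A list $(T,F_0,b^1,\dots,b^R)$ determines, without reference to $A$, the scalings $\lambda^l$, the sets $F_l$ and the vectors $u^l$ of rounds $l=1,\dots,R$. Call such a list a *record* if (9) holds and each $b^l$ has these properties:

- it vanishes on $F_l$;
- $tb^l$ is an integer vector of $\ell_1$ norm $t$;
- $\|b^l_{J_l}\|_1\ge a/(6s)$ for some set $J_l$ of size $a$.

Every record satisfies (10). The number of records is at most
$$\mathrm e^H(n+1)^R(2n)^{tR}\le\mathrm e^{3dR}.$$
If (9) holds and a run makes $R$ updates, it produces a record for which the event
$$\mathcal B=\big\{\|P_{F_l}Au^l\|_2\le2\varepsilon\sqrt d\ \text{ for all }l\le R\big\}$$
occurs. We show that $\mathbb P(\mathcal B)\le\mathrm e^{-4dR}$ for each fixed record.

*Step 3: each round has fresh variance.* Fix a record. The vectors $u^l$ can be linearly dependent, so we reveal their images only up to noise. Let $\xi^l\sim N(0,I_m)$ be independent of each other and of $A$, and set
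$$z^l=Au^l+\varepsilon\xi^l,\qquad\mathcal F_l=\sigma(A_{F_l},z^1,\dots,z^{l-1}).$$
The sets $F_l$ increase, so $(\mathcal F_l)$ is a filtration. Given $\mathcal F_l$, the rows of $A_{F_l^c}$ are independent Gaussian vectors with common covariance $M^{-1}$, where
$$M=I+\varepsilon^{-2}\sum_{i<l}u^i_{F_l^c}\big(u^i_{F_l^c}\big)^{\!\top}.$$

Define $v_j=\mathrm{sign}(b^l_j)/\lambda^l_j$ on $J_l$ and $v_j=0$ elsewhere. Then $v$ vanishes on $F_l$, $\|v\|_2^2\le a$, and $\langle v,u^l\rangle\ge a/(6s)$. The update rule gives $(\lambda^l_j)^2=1+\mu^2s^2\sum_{i<l}(u^i_j)^2$. By Minkowski's inequality,
$$\Big(\sum_{i<l}\langle v,u^i\rangle^2\Big)^{1/2}\le\sum_{j\in J_l}\frac1{\lambda^l_j}\Big(\sum_{i<l}(u^i_j)^2\Big)^{1/2}\le\frac a{\mu s}=\varepsilon\sqrt a .$$
Thus $v^\top Mv\le2a$, and the Cauchy–Schwarz inequality yields
$$(u^l)^\top M^{-1}u^l\ge\frac{\langle v,u^l\rangle^2}{v^\top Mv}\ge\frac a{72s^2}=\frac{\mu^2\varepsilon^2}{72}.$$

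Given $\mathcal F_l$, the vector $z^l$ is therefore Gaussian with covariance $\tau^2I_m$, where $\tau^2\ge\mu^2\varepsilon^2/72$. The projection $P_{F_l}$ is $\mathcal F_l$-measurable and has rank $p\in[d/2,d]$. Since $4\varepsilon\sqrt d\le(48/\mu)\tau\sqrt p$, fact (G2) gives
$$\mathbb P\big(\|P_{F_l}z^l\|_2\le4\varepsilon\sqrt d\ \big|\ \mathcal F_l\big)\le(80/\mu)^{d/2}\le\mathrm e^{-5d}. \tag{11}$$

*Step 4: conclusion.* The event in (11) belongs to $\mathcal F_{l+1}$, so all $R$ of these events occur with probability at most $\mathrm e^{-5dR}$. They do all occur if $\mathcal B$ holds and $\|P_{F_l}\xi^l\|_2\le2\sqrt d$ for every $l$. Given $A$, this last condition has probability at least $(3/4)^R$. Hence
$$\mathbb P(\mathcal B)\le(4/3)^R\mathrm e^{-5dR}\le\mathrm e^{-4dR}.$$

A union bound over records shows that, outside a further event of probability $\mathrm e^{-d}$, no run makes $R$ updates. Almost surely any $m$ columns of $A$ are independent. By (10), every nonzero $h\in\mathrm{Ker}(A)$ then has $\|h\|_\omega>0$. Validity follows from (7) with $\eta(x^\star)=0$. ∎

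**Corollary 1.** *A Gaussian matrix is universal for weighted $\ell_1$ penalties, with probability at least $1-2\mathrm e^{-d}$, in each of the following cases.*

*(a) $m\ge k+C\big(\sqrt{ks\log(\mathrm en/k)}+s\log n\big)$. If $s\log n$ is replaced by $s^2\log n$, the weights are found in expected polynomial time.*

*(b) Regime (2) holds, $n$ is large, and $m\ge k+C\sqrt{\rho ks}$.*

*If in (b) also $s\le k^{1/3-\delta}$ for a fixed $\delta>0$ and $\log n=k^{o(1)}$, then the weights are found in expected polynomial time, with $C$ depending on $\delta$.*

*Proof.* For (a), apply Theorem 1 with $a=s$ or $a=1$. For (b), take $a=s$. By (4), $\log Q\ge\frac1{10}\log(k/s)$, and (8) follows. For the last claim take $a=1$, so that $Q\ge k^{1/2-o(1)}s^{-3/2}\ge k^\delta$. ∎

In particular, $(1+o(1))k$ measurements and expected polynomial time suffice whenever $s^2\log n=o(k)$. Consider any sequence of $k$-sparse frames in which at most $s$ indices enter the support at each step. Given the first support, one matrix of this size recovers all frames exactly. The sequence may be infinite and may be chosen with knowledge of the matrix.

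The same decoder tolerates model error and noise.

**Corollary 2.** *Assume (8) and $n\ge2m$. With probability at least $1-C\mathrm e^{-cd}$, for all $T$ of size $k$, all $x^\star\in\mathbb R^n$ and all $\nu\in\mathbb R^m$, any solution $\widehat x$ of (1) with the returned weights and $y=Ax^\star+\nu$ satisfies*
$$\|\widehat x-x^\star\|_2\le Cm^2(\mathrm en/k)^{2m/d}\big(\eta(x^\star)+\|\nu\|_2\big).$$

*Proof.* First let $\nu=0$ and $h=\widehat x-x^\star$. By (7), $\|h_{F^c}\|_1\le L\|h\|_\omega\le6L\eta(x^\star)$.

There are at most $(\mathrm en/k)^m$ sets of $k+\lfloor d/2\rfloor$ columns. By (G3), outside an event of probability $\mathrm e^{-d}$, all of them have least singular value at least $\tau=\mathrm e^{-3}m^{-1/2}(\mathrm en/k)^{-2m/d}$. By (G1), we may also assume that all columns have norm at most $4\sqrt m$. Then $Ah_F=-Ah_{F^c}$ gives $\|h_F\|_2\le4\sqrt m\,\|h_{F^c}\|_1/\tau$. The claim follows because $L\le m$.

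For general $\nu$, (G3) lets us assume that the first $2m$ columns have least singular value at least $0.3\sqrt m$. Then $\nu=Az$ with $\|z\|_1\le5\|\nu\|_2$. Apply the noiseless bound to $x^\star+z$. ∎

For $m\ge(1+\delta)k$ with fixed $\delta>0$, the amplification factor is polynomial in $n$.

## 4. OPTIMALITY AND COMPARISON WITH OTHER METHODS

### 4.1. A lower bound for all separable convex penalties

We plant near-dependencies that appear only after $T$ is eliminated. We then show that the planted matrix is statistically indistinguishable from a Gaussian one.

Fix $r\ge1$ and $0<\kappa\le1/2$. In $\{1,\dots,n\}$, take $k$ disjoint cells of size $\lfloor n/(2k)\rfloor$, and form $T$ by choosing one uniform index in each. Among the remaining indices, take $r$ groups of $s$ disjoint cells of size $\lfloor n/(2rs)\rfloor$. Form $S_l$ by choosing one uniform index in each cell of group $l$. Let $v_l$ be supported on $S_l$, with independent uniform entries $\pm1/\sqrt s$. For a Gaussian matrix $G$, set
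$$A=G-(1-\kappa)P_TG\sum_{l=1}^rv_lv_l^\top, \tag{12}$$
where $P_T$ is computed from $G_T=A_T$.

**Lemma 3.** *Suppose that $n/k\to\infty$, $d+rs=o(k)$, $d^2=o(ks\log(n/k))$, and*
$$rd\log(1/\kappa)\le\tfrac14k\log(n/k). \tag{13}$$
*Then the total variation distance between the laws of $A$ and $G$ tends to zero.*

*Proof.* Given $(T,v)$, the density of $A$ with respect to the Gaussian law is
$$\mathcal L_{T,v}=\prod_{l=1}^r\kappa^{-d}\exp\Big(-\tfrac12(\kappa^{-2}-1)\|P_TAv_l\|_2^2\Big).$$
Let $(T',v')$ be an independent copy of $(T,v)$. It suffices to prove $\mathbb E[\mathcal L_{T,v}\mathcal L_{T',v'}]\le1+o(1)$ under the Gaussian law, since the $\chi^2$ divergence then tends to zero.

Condition on $T,T',v,v'$ and on the columns in $T\cup T'$. Let $c_i$ be the cosines of the principal angles between the ranges of $P_T$ and $P_{T'}$, and put $\gamma_l=\langle v_l,v_l'\rangle$. In principal bases, the coordinates of $P_TAv_l$ and $P_{T'}Av'_l$ form $rd$ independent pairs of standard normal variables, with correlations $\gamma_lc_i$. A Gaussian integral shows that the conditional expectation equals
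$$\prod_{l=1}^r\prod_{i=1}^d\big(1-(1-\kappa^2)^2\gamma_l^2c_i^2\big)^{-1/2}. \tag{14}$$

*Large overlaps.* Expression (14) is at most $\kappa^{-rd}\le(n/k)^{k/4}$. Eventually,
$$\mathbb P(|T\cap T'|>k/2)\le2^k\lfloor n/(2k)\rfloor^{-k/2}\le(n/k)^{-k/3}.$$
These pairs contribute $o(1)$.

*Small overlaps.* Let $j=|T\setminus T'|\ge k/2$ and $\gamma=\sum_l\gamma_l^2\le r$. Since $1-xz\ge(1-z)^x$ for $x,z\in[0,1]$, expression (14) is at most $D^{-\gamma/2}$, where $D=\prod_i(1-c_i^2)$.

Given $A_{T\cap T'}$, the two ranges are independent and uniform in a space of dimension $d+j$, so (G4) applies. The bound $(\log\Gamma)''(x)\le1/(x-1)$ gives, for $\alpha>q+1$,
$$\log\mathbb E\,\mathrm{Beta}(\alpha,\beta)^{-q}=\log\frac{\Gamma(\alpha-q)\Gamma(\alpha+\beta)}{\Gamma(\alpha)\Gamma(\alpha+\beta-q)}\le\frac{q\beta}{\alpha-q-1}.$$
Here $q=\gamma/2$, $\beta=d/2$, and eventually $\alpha-q-1\ge k/8$. Averaging over the columns therefore bounds (14) by $\exp(2\gamma d^2/k)$.

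It remains to show that $(\mathbb E\,\mathrm e^{\theta X^2})^r\to1$, where $X=s\gamma_1$ and $\theta=2d^2/(ks^2)$. The variable $X$ is a sum of $s$ independent terms. Each equals $+1$ or $-1$ with probability $p/2$ apiece and is zero otherwise, where $p\le4rs/n\le k/n$. For $g\sim N(0,1)$,
$$\mathbb E\,\mathrm e^{\theta X^2}=\mathbb E(1+Y)^s,\qquad Y=p\big(\cosh(\sqrt{2\theta}\,g)-1\big).$$

Put $\ell=\log(1/p)$. For every real $x$ we have $1+p(\cosh x-1)\le\mathrm e^{2x^2/\ell}$. Indeed, if $|x|\ge\ell/2$, the left side is at most $\mathrm e^{|x|}$. Otherwise it is at most $1+x^2\sqrt p/2\le1+x^2/\ell$.

Since $\theta s=o(\log(n/k))$, it follows that eventually $(1+Y)^s\le\mathrm e^{g^2/4}$. Using $(1+Y)^s-1\le sY(1+Y)^s$, we obtain
$$\mathbb E\,\mathrm e^{\theta X^2}-1\le s\,\mathbb E\big[Y\mathrm e^{g^2/4}\big]=\sqrt2\,sp(\mathrm e^{2\theta}-1)\le3sp\,\theta\,\mathrm e^{2\theta}.$$
By (13), $rd\le k\log(n/k)$. Hence $r$ times the last expression is at most
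$$\frac{24(rd)^2}{kn}\,\mathrm e^{2\theta}\le24\,\frac kn\log^2\!\Big(\frac nk\Big)\Big(\frac nk\Big)^{o(1)}\longrightarrow0.\qquad∎$$

**Theorem 2.** *In regime (2), let $A$ be Gaussian with $m\le k+\frac1{10}\sqrt{\rho ks}$ rows. With probability tending to one, there is a set $T$ of size $k$ for which no separable convex penalty is valid.*

*Proof.* Adding rows preserves validity, so we may take $d=\lfloor\frac1{10}\sqrt{\rho ks}\rfloor$. Set
$$r=\lceil18d/s\rceil+1\le20d/s,\qquad\kappa=s/d.$$
Then $rd\log(1/\kappa)\le20(d^2/s)\log(k/s)\le\frac15k\log(n/k)$. The other hypotheses of Lemma 3 follow from (4) and $k/s\to\infty$. We may therefore work in model (12).

Condition on $T$, $v$ and $G_T$. Let $B$ be the $d\times n$ matrix $P_TA$, written in an orthonormal basis of the range of $P_T$. The blocks $B_{S_l}$ are independent, and $Bv_l\sim N(0,\kappa^2I_d)$.

Put $U_l=\bigcup_{i\ne l}S_i$. On the orthogonal complement of the vectors $v_i$, the matrix $B_{U_l}$ acts as a Gaussian matrix with $(r-1)(s-1)\ge9d$ columns. This is where $s\ge2$ is used. By (G3), with probability tending to one, $\sigma_{\min}(B_{U_l})\ge\sqrt d$ for all $l$.

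Let $z_l=B_{U_l}^\dagger Bv_l$, viewed as a vector supported on $U_l$, so that $Bz_l=Bv_l$. Given $B_{U_l}$ with this singular value bound, the entries of $z_l$ are centered Gaussian variables of variance at most $\kappa^2/d$. A union bound over at most $n^2$ entries shows that, with probability tending to one, all $l$ satisfy $\|z_l\|_\infty\le3\kappa\sqrt{(\log n)/d}$. By (4),
$$r\sqrt s\,\|z_l\|_\infty\le60\sqrt{(s\log n)/d}\le1. \tag{15}$$

Now take any penalty. Put $\Omega_i=\sum_{j\in S_i}\psi_j(1/\sqrt s)$, and choose $l$ maximizing $\Omega_l$. Since $P_TA(v_l-z_l)=0$, some nonzero $h\in\mathrm{Ker}(A)$ agrees with $v_l-z_l$ outside $T$. For $\Delta=S_l$, the left side of (3) equals $\Omega_l$. By (15), the right side is at most
$$\sqrt s\,\|z_l\|_\infty\sum_{i\ne l}\Omega_i\le\Omega_l .$$
By Lemma 1, the penalty is not valid. ∎

Corollary 1(b) and Theorem 2 together prove the law $m=k+\Theta(\sqrt{\rho ks})$.

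### 4.2. Penalties that treat unlisted coordinates alike

Call a penalty *blind* for $T$ if $\phi_j$ is the same function for all $j\notin T$. Mod-CS and two-level weights are blind. So are 2LMM-CS, $\ell_1$-$\ell_1$ and $\ell_1$-$\ell_2$ minimization, when the reference signal is supported on $T$.

**Theorem 3.** *In regime (2), every matrix that is universal for blind penalties has*
$$m\ge\max\{k,\ (\tfrac12-o(1))\rho k\}.$$
*Conversely, a Gaussian matrix with $m\ge k+C\rho k$ is universal for Mod-CS with probability tending to one.*

*Proof.* The bound $m\ge k$ holds because $A_T$ must be injective.

Let $k'=\lfloor k/2\rfloor$. A greedy choice gives $N\ge\binom n{k'}n^{-2s}$ sets of size $k'$ whose pairwise symmetric differences have size at least $2s$. Consider their indicator vectors in the normed space $\ell_1^n/\mathrm{Ker}(A)$, which has dimension at most $m$. Their norms are at most $k/2$. We claim that their pairwise distances are at least $s/4$.

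Otherwise, $h=\mathbf 1_I-\mathbf 1_{I'}+q\in\mathrm{Ker}(A)$ for two of the sets and some $q$ with $\|q\|_1<s/4$. Let $\Delta$ index the $s$ largest entries of $|h|$, and let $T$ index the next $k$. Fewer than $s/2$ entries of $|q|$ exceed $1/2$, so $\tau:=\min_{j\in\Delta}|h_j|\ge1/2$. Outside $T\cup\Delta$, the entries of $|h|$ are at most $\tau$ and sum to at most $\|q\|_1$.

For a blind penalty, write $\psi$ for the common function $\psi_j$, $j\notin T$. The left side of (3) is at least $s\psi(\tau)$. The right side is at most $\psi(\tau)\|q\|_1/\tau\le s\psi(\tau)/2$. This contradicts Lemma 1 and proves the claim.

Comparing volumes gives $N\le(1+4k/s)^m$. Since $\log N\ge(\frac12-o(1))k\log(n/k)$, the lower bound follows.

For the converse, take $a=s$ and $d=\lceil C\rho k\rceil$ in (5). Then $Q\ge\sqrt{k/s}$ eventually, so $L\to\infty$ and $d\log L\ge H$ for large $C$. By (G1), $F_0$ is empty for every $T$, except with probability $n\mathrm e^{H-dL^2/4}=o(1)$. The initial weights are then those of Mod-CS.

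Suppose that the first test finds a vector for some $T$. The proof of Lemma 2(i), with $\lambda_j=1$ in place of $\lambda_j\le L$, gives a vector $b$ supported outside $T$ with
$$\|b\|_2\ge\frac1{6\sqrt s},\qquad\|P_TAb\|_2\le\frac{2\varepsilon\sqrt d}L.$$
There are at most $\mathrm e^{H+d}$ pairs $(T,b)$. By (G2), each has probability at most $(12\sqrt{\mathrm e}/(\mu L))^d\le\mathrm e^{-2d-H}$. So, with probability tending to one, the procedure stops at once for every $T$, and (7) gives validity. ∎

### 4.3. The cost of finding the weights

Lemma 3 also accounts for the exponent $1/3$ in Corollary 1. In *negative-spike sparse PCA*, one must decide whether samples come from $N(0,I)$ or from $N(0,I-(1-\kappa^2)vv^\top)$. Here $v$ is a uniformly random $s$-sparse vector with nonzero entries $\pm1/\sqrt s$.

**Proposition 1.** *In regime (2), let $d$ be of order $\sqrt{\rho ks}$. Suppose that there is a polynomial-time algorithm with the following property: for all Gaussian matrices $A$ outside a set of probability $o(1)$, and for every $T$, it returns valid weights with probability $1-o(1)$. Then negative-spike sparse PCA in dimension $n-k$, with $\kappa=n^{-10}$, can be solved in polynomial time from $28d$ samples with error probability $o(1)$.*

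*Proof.* Let the first $d$ samples be the rows of $B$. Draw a uniform set $T$ and a Gaussian matrix $G$. Let the columns of $V$ be an orthonormal basis of the range of $P_T$, computed from $G_T$. Set
$$A_T=G_T,\qquad A_{T^c}=(I-P_T)G_{T^c}+VB.$$
Run the algorithm on $(A,T)$, and let $U$ consist of the $3d$ indices outside $T$ with the smallest weights. Declare a spike if the remaining $27d$ samples, restricted to $U$, have least singular value below $1$. Without a spike, this happens with probability $o(1)$ by (G3).

With a spike, $(A,T,v)$ follows (12) with $r=1$, up to a random permutation of the columns. Lemma 3 applies by (4), so the weights are valid with probability $1-o(1)$.

Let $S=\mathrm{supp}(v)$. By (G3) and a union bound, with probability $1-o(1)$, every $2d$ columns of $B$ outside $S$ have least singular value at least $n^{-4}$, and $\|Bv\|_2\le2\kappa\sqrt d$. Since $|U\setminus S|\ge2d$, there is then a vector $z$ supported on $U\setminus S$ with $Bz=Bv$ and $\|z\|_1\le3d\kappa n^4<1/\sqrt s$.

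If some $j\in S$ lay outside $U$, we would have $\|z\|_\omega\le\omega_j/\sqrt s\le\|v\|_\omega$, contradicting Lemma 1. Hence $S\subset U$. The least singular value in the test is then at most $2\kappa\sqrt{27d}<1$, with probability $1-o(1)$. ∎

If $s\ge k^{1/3+\delta}$ and $\log n=k^{o(1)}$, then $28d\le s^{2-\delta'}$ for some $\delta'>0$. Low-degree calculations [7, 16] support the conjecture that nearly critical negative spikes cannot be detected efficiently from so few samples. Under that conjecture, taken with $\kappa=n^{-10}$, the exponent $1/3$ cannot be improved. None of the other results depends on it.

## 5. CONCLUDING REMARKS

In regime (2), one Gaussian matrix with $(1+o(1))k$ rows supports weighted $\ell_1$ recovery for every support estimate and every compatible signal. The excess over $k$ has exact order $\sqrt{\rho ks}$. Blind penalties need order $(1+\rho)k$ rows even with the best matrix.

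These thresholds concern separable convex decoding. Exhaustive search needs only $k+2s$ generic measurements, and algebraic decoding attains that number with Vandermonde matrices, which can be very ill-conditioned. Our stability bound is polynomial for $m\ge(1+\delta)k$ but deteriorates as $m$ approaches $k$, and our constants are not optimized for practice. Whether a non-Gaussian matrix can beat the square-root law with separable convex penalties remains open.
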